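# One Quarter of the Way: The Sharp Approximation Ratio of Clipped Wavefunction Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal Wavefunction Optimization (PWO) trains a neural quantum state by clipping probability ratios and phase increments separately. Its guarantees concern a single update, and its reinforcement-learning interpretation assumes that the signs of the ground state are known. We ask how close clipping must get to the ground state when the signs have to be learned. We answer this for tabular wavefunctions with exact expectations, with the phases relaxed to local optimality between amplitude updates. Let the ratios be confined to $[\ell,u]$, and let the phase be a unit vector in $k$ real dimensions. Measured from the top of the spectrum, the worst-case approximation ratio lies between $\rho/\sqrt u$ and $\rho$, where

$$\rho=\Big(1-\frac1k\Big)\frac{\log u}{\log(u/\ell)}.$$

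An ordinary phase and a narrow symmetric clip give $1/4$. Changing only the clip, or only the phase, cannot exceed $1/2$. Changing both gives any fixed ratio below one, for every Hamiltonian on $N$ spins, within $O(N)$ amplitude updates. The limit $\rho$ is approached on open sets of initial states of gapped Hamiltonians. Finally, we exhibit an attracting excited state with extensive excess energy for the Heisenberg chain in a field.

## 1 Introduction

Neural quantum states (NQS) approximate a many-body ground state by a network that outputs an amplitude and a phase for each spin configuration [1]. For a stoquastic Hamiltonian the phase can be set to zero. In general it has to be learned, and this is a well-documented source of failure [2, 3].

Duque et al. [4] write energy minimization for stoquastic Hamiltonians as a policy-gradient problem. Following Proximal Policy Optimization (PPO) [5], they clip the change in the Born distribution, and they add a second clip for the phase. The resulting method, PWO, performs well on frustrated models. Its theory compares the energies before and after one update, and the authors note that it does not imply global convergence.

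There is a specific reason to doubt global convergence. Stochastic reconfiguration (SR) [6] follows imaginary-time evolution and responds in proportion to the local energy. A saturated clip responds only to which side of a threshold the local energy lies on. When the phases are wrong, the configurations that the ground state needs may lie on the wrong side. We therefore ask: *what fraction of the way from the top of the spectrum to the ground state is a clipped optimizer guaranteed to travel?*

**Contributions.** We determine this fraction, up to a factor that tends to one as the clip narrows, for an idealized PWO defined in Section 3.

- We prove the ratio $\rho/\sqrt u$ for every Hamiltonian and every initial state of full support. No assumption is made on signs, locality, the spectral gap or the initial overlap.
- We prove that $\rho$ cannot be exceeded, for every clip range and every phase dimension.
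- We deduce that an asymmetric clip and a vector-valued phase together remove the loss, and that neither does so alone.
- We show that PWO has an attracting excited state on the Heisenberg chain in a uniform field. This example also holds with PWO's own saturated phase step.

The bounds count amplitude updates, which are the only updates that change the sampling distribution. They do not bound the work spent on the phases.

## 2 Background

### 2.1 Variational Monte Carlo

Let $\hat H$ be a Hermitian matrix indexed by a finite set $\mathcal S$ of configurations, such as $\{\pm1\}^N$. Its extreme eigenvalues are $E_0<E_{\max}$, and $W=E_{\max}-E_0$. Fix a normalized ground state $\psi_\star$ and put $\mathcal P_\star=|\psi_\star|^2$.

A normalized wavefunction $\psi=\sqrt{\mathcal P}e^{i\phi}$ of full support has local energy $E^{\rm loc}=(\hat H\psi)/\psi$ and energy $E=\mathbb E_{\mathcal P}[E^{\rm loc}]$. We measure its quality by

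$$\operatorname{score}=\frac{E_{\max}-E}{W}\in[0,1].$$

### 2.2 Proximal Wavefunction Optimization

Write $E^{\rm loc}-E=A^{\rm R}+iA^{\rm I}$, and let $r$ be the ratio of the new Born distribution to the old one. The amplitude loss of [4] is

$$L^{\rm clip}_{\rm mod}=\mathbb E_{\mathcal P}\big[\max\big(rA^{\rm R},\ \operatorname{clip}(r,\ell,u)A^{\rm R}\big)\big],$$

with $[\ell,u]=[1-\epsilon,1+\epsilon]$. We allow any $0<\ell<1<u$. The improvement certificate of [4] assumes $r\in[\ell,u]$ at every configuration. On that trust region the loss equals $\mathbb E_{\mathcal P}[rA^{\rm R}]$.

The phase loss clips twice the phase increment at $\pm\delta$. It saturates at the step

$$\phi\leftarrow\phi-\tfrac{\delta}{2}\operatorname{sgn}A^{\rm I}.\tag{1}$$

## 3 Phase-Locked Proximal Optimization

The tuned clips in [4] are $\epsilon=10^{-3}$ and $\delta=0.3$, so the phase is allowed to move much faster than the amplitude. Phase updates also leave the Born distribution unchanged. This suggests letting the phases relax, with local energies recomputed, before each amplitude update.

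We also let the phase have more components. Fix $k\ge2$ and put $V=\mathbb C^{k/2}$. For real $\hat H$ one may instead take $V=\mathbb R^k$, which allows odd $k$. A state is

$$\Psi(s)=\sqrt{\mathcal P(s)}\,Y(s),\qquad Y(s)\in V,\quad |Y(s)|=1.$$

We use the real inner products $x\cdot y=\operatorname{Re}x^\dagger y$ and $\langle\Psi,\Phi\rangle=\sum_s\Psi(s)\cdot\Phi(s)$. The Hamiltonian acts on the index $s$. The energy and the real local energy are

$$E=\langle\Psi,\hat H\Psi\rangle,\qquad \lambda(s)=\frac{\Psi(s)\cdot(\hat H\Psi)(s)}{\mathcal P(s)},$$

and $A^{\rm R}=\lambda-E$.

The case $k=2$ is an ordinary wavefunction. The case $k=2^{n+1}$ adds $n$ ancilla spins on which $\hat H$ does not act, so $E\ge E_0$ still holds. The ancillas are never sampled; they only widen the output of the phase head.

A field $U:\mathcal S\to V$ is *tangent* if $U(s)\cdot Y(s)=0$ for all $s$. Move each $\Psi(s)$ along a great circle with velocity $U(s)$. The acceleration is $-|U(s)|^2\Psi(s)/\mathcal P(s)$, so half the second derivative of the energy is

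$$Q(U)=\langle U,\hat HU\rangle-\sum_s\lambda(s)|U(s)|^2.\tag{2}$$

We call $\Psi$ **$\xi$-locked** if $Q(U)\ge-\xi\|U\|^2$ for every tangent $U$. Every local minimum in the phases is $0$-locked.

> **Algorithm 1: Phase-locked PWO**
>
> **Input:** $\hat H$, clip range $[\ell,u]$, tolerance $\xi\ge0$, distribution $\mathcal P_0>0$, initial phases.
>
> For $t=0,1,2,\dots$:
>
> 1. *Phase step.* Keeping $\mathcal P_t$ fixed, move to a $\xi$-locked state $\Psi_t$ without raising the energy.
> 2. *Amplitude step.* Choose $r_t$ minimizing $\mathbb E_{\mathcal P_t}[rA^{\rm R}]$ subject to $\ell\le r\le u$ and $\mathbb E_{\mathcal P_t}[r]=1$. Set $\mathcal P_{t+1}=r_t\mathcal P_t$ and keep the phases.

For $\xi>0$, the phase step can be made in finitely many moves that each respect the phase clip. At a state that is not $\xi$-locked, a short move along a direction of negative curvature lowers the energy, by an amount that compactness bounds from below.

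In reinforcement learning, global guarantees rest on the performance-difference lemma [7]: the optimal policy has a favorable mean advantage. The next statement replaces it when there is a sign problem.

**Proposition 3.1 (Performance difference at locked phases).** *Let $\Psi$ be $\xi$-locked, and define the local gain $\gamma=E_{\max}+\xi-\lambda$. Then $\gamma\ge0$, and every $C\subseteq\mathcal S$ satisfies*

$$\sum_{s\in C}\mathcal P_\star(s)\gamma(s)\ \ge\ \Big(1-\frac1k\Big)W\,\mathcal P_\star(C)^2.\tag{3}$$

For a proof, see Appendix A.1.

Taking $C=\mathcal S$ gives $\mathbb E_{\mathcal P_\star}[A^{\rm R}]\le E_0-E+W/k+\xi$. A clipped update discards magnitudes, so we need the inequality for other sets as well. The proof adapts the curvature argument of Mei et al. [8].

## 4 Theoretical Analysis

Define

$$\theta=\frac{\log u}{\log(u/\ell)},\qquad \rho=\Big(1-\frac1k\Big)\theta.$$

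A configuration keeps its probability in the long run if it receives the ratio $\ell$ in a fraction $\theta$ of the rounds and $u$ in the rest.

**Theorem 4.1 (Global guarantee).** *Let $D=D_{\rm KL}(\mathcal P_\star\|\mathcal P_0)$. For every Hamiltonian, every run of Algorithm 1 and every $T\ge1$,*

$$\frac1T\sum_{t<T}\operatorname{score}(\Psi_t)\ \ge\ \frac{\rho}{\sqrt u}-\frac{D}{T\log(u/\ell)}-\frac{1}{T(1-\ell)}-\frac{\xi}{W}.\tag{4}$$

For a proof, see Appendix A.2.

The configurations that are denied the ratio $u$ must carry, on average, at least about a fraction $\theta$ of $\mathcal P_\star$. Otherwise the divergence from $\mathcal P_\star$ would become negative. By Proposition 3.1, one of them has gain at least about $\rho W$. The configurations that the update prefers have at least that gain, and they pull the energy down.

Each of these steps looks wasteful, but together they lose nothing in the worst case. To state this, take as the phase step the limit of the natural gradient flow

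$$\dot Y(s)=-\frac{(\hat H\Psi)(s)}{\sqrt{\mathcal P(s)}}+\lambda(s)Y(s).\tag{5}$$

For $k=2$ this is $\dot\phi=-A^{\rm I}$.

**Theorem 4.2 (Sharpness).** *Fix $k\ge2$, $0<\ell<1<u$, $\rho'\in(\rho,1)$ and $\xi>0$. There is a real Hamiltonian with $W=1$, a unique ground state and spectral gap at least $1-\rho'$ for which the following hold, with phase steps given by (5).*

1. *From a nonempty open set of initial states, every $\Psi_t$ is $\xi$-locked and has score below $\rho'$.*
2. *In one of these runs, every $\Psi_t$ is $0$-locked.*
3. *If $\theta$ is rational, statement 1 holds for all sufficiently close real Hamiltonians.*

For a proof, see Appendix A.4.

Imaginary-time evolution reaches the ground state from almost every point of this open set. Statement 3 applies, for example, when $u\ell=1$. It shows that the failure needs neither a symmetry nor a disconnected configuration graph.

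In the construction, the ground state is spread evenly over several groups of configurations. The clipped updates sustain an oscillation that makes each group look excellent in a fraction of about $1-\theta$ of the rounds, and slightly poor in the others. The clip ignores how excellent the group looked, so the groups never grow.

**Corollary 4.3 (Approximation ratio).** *Let $\rho^*$ be the infimum of $\sup_t\operatorname{score}(\Psi_t)$ over all Hamiltonians and all runs with $\xi=0$. Then $\rho/\sqrt u\le\rho^*\le\rho$. For $k=2$ and $[\ell,u]=[1-\epsilon,1+\epsilon]$, this gives $\rho^*=1/4+O(\epsilon)$.*

This follows by letting $T\to\infty$ in Theorem 4.1 and $\rho'\downarrow\rho$ in Theorem 4.2.

| Phase | $\theta=1/2$ (symmetric) | $\theta=0.9$ | $\theta\to1$ |
|---|---|---|---|
| Ordinary, $k=2$ | 0.250 | 0.450 | 0.500 |
| One ancilla, $k=4$ | 0.375 | 0.675 | 0.750 |
| Three ancillas, $k=16$ | 0.469 | 0.844 | 0.938 |
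| $k\to\infty$ | 0.500 | 0.900 | 1 |

*Table 1: The worst-case ratio in the limit of narrow clips.*

**Corollary 4.4 (Arbitrary accuracy for every Hamiltonian).** *Let $\hat H$ act on $N$ spins, let $\mathcal P_0$ be uniform and let $0<\eta<1$. Take $k\ge\max(2,1/\eta)$, $u=e^{\eta}$, $\ell=e^{-\eta^2}$ and $\xi=\eta W$. For any initial phases and any $T\ge N/\eta^2+2/\eta^3$,*

$$\frac1T\sum_{t<T}E[\Psi_t]\le E_0+6\eta W.$$

For a proof, see Appendix A.2.

A lattice model with bounded local terms has $W=O(N)$. A fixed error per site therefore needs a number of ancillas that is independent of $N$. The linear dependence of $T$ on $N$ is necessary: for $\hat H=-|s\rangle\langle s|$, the score after $t$ rounds is at most $u^t2^{-N}$.

## 5 A Trap on the Heisenberg Chain

The Hamiltonians of Theorem 4.2 are built to be extremal. A trap also occurs in the periodic Heisenberg chain used in [4], once a uniform field is added:

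$$\hat H=\sum_{i=1}^N\hat{\mathbf S}_i\cdot\hat{\mathbf S}_{i+1}-h\sum_{i=1}^N\hat S^z_i.$$

**Theorem 5.1 (An attracting excited state).** *Let $N\ge6$ be even, let $k=2$, and fix any clip range. Suppose that $q\in(2\pi/N)\mathbb Z$ satisfies $\cos q<0$ and $1-\cos q<h<2$. There are $\delta_0>0$ and a nonempty open set of initial states with the following property.*

*Alternate the amplitude step of Algorithm 1 with either the flow (5) or any number of steps (1) with $\delta\le\delta_0$. Then the state converges, up to a global phase, to the eigenstate $|{\uparrow\cdots\uparrow}\rangle$, whose energy is at least $E_0+(2-h)^2N/8$.*

For a proof, see Appendix A.5.

For $N=12$ one can take $q=2\pi/3$ and any $h\in(3/2,2)$. The open set surrounds a product state whose phase winds around the ring. The phase channel cannot undo the winding, because it is a local minimum. The amplitude channel cannot deform the wound sectors, because it multiplies all their probabilities by the same factor $\ell$. The energy variance tends to zero, so a variance-based diagnostic would report convergence.

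## 6 Related Work

**Convergence of VMC and PPO.** General convergence theorems for variational Monte Carlo (VMC) give stationary points [9, 10] or local rates [11]. Analyses of PPO, such as [12, 13], concern fixed rewards, possibly with a regularizer. Here the reward depends on both the policy and the phases. We know of no earlier global guarantee for clipped wavefunction updates that covers arbitrary sign structures.

Our use of the divergence from the optimum as a potential follows Agarwal et al. [14]. Ao et al. [15] study policy optimization over a bounded-ratio region. Raising the upper clip relative to the lower one is the "clip-higher" device of Yu et al. [16], introduced to preserve exploration in language models.

**Sign structures and trapping.** Westerhout et al. [17] recover signs from amplitudes through an auxiliary classical spin model. Kairon and Clark [18] propose alternating that step with amplitude updates. Xue et al. [19] reduce the variance of the phase gradient and note quasi-stationary states where the support collapses. Zhou et al. [20] describe trapping caused by configurations that are missing from finite batches. Our traps occur with exact expectations, while every configuration is being updated. The winding in Section 5 is a many-body version of the twisted states of oscillator rings [21].

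**Optimization over products of spheres.** At a fixed Born distribution, the phase problem is a Burer–Monteiro factorization of a semidefinite program [22]. Mei et al. [8] show that its local optima lie within a fraction $1/(k-1)$ of the program's range from the optimum. Sharp versions and extremal examples appear in [23, 24], and we claim no novelty for the constant $1-1/k$ at fixed amplitudes. Those results compare states that share one Born distribution. Our results concern a moving distribution and compare it with the true ground state. The factor $\theta$, and the simultaneous sharpness of the two factors, come from those dynamics. Ancilla purifications of NQS were used for mixed states by Torlai and Melko [25].

## 7 Conclusion

When signs must be learned, clipping loses accuracy in two ways. Locally optimal phases can hide a fraction $1/k$ of the available gain. Oscillating advantages can then hide a fraction $1-\theta$ of the remainder. In the phase-locked model with narrow clips, these two losses account for the whole worst case. Both can be made small by widening the phase output and tightening the lower clip. Whether these changes also help finite networks is an experimental question.

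## References

1. G. Carleo and M. Troyer. Solving the quantum many-body problem with artificial neural networks. *Science* 355, 602, 2017.
2. A. Szabó and C. Castelnovo. Neural network wave functions and the sign problem. arXiv:2002.04613.
3. M. Bukov, M. Schmitt and M. Dupont. Learning the ground state of a non-stoquastic quantum Hamiltonian in a rugged neural network landscape. arXiv:2011.11214.
4. J. A. Duque, S. García-Heredia, V. Hernandes, E. Greplová, T. Spriggs, A. Courville and A. Dawid. One More Time: Revisiting neural quantum states from a reinforcement learning perspective. arXiv:2607.02292.
5. J. Schulman et al. Proximal policy optimization algorithms. arXiv:1707.06347.
6. S. Sorella. Green function Monte Carlo with stochastic reconfiguration. *Phys. Rev. Lett.* 80, 4558, 1998.
7. S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
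8. S. Mei, T. Misiakiewicz, A. Montanari and R. I. Oliveira. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. arXiv:1703.08729.
9. N. Abrahamsen, Z. Ding, G. Goldshlager and L. Lin. Convergence of variational Monte Carlo simulation and scale-invariant pre-training. arXiv:2303.11602.
10. P. Grohs and D. Nobile. Is variational Monte Carlo robust? Sharp moment thresholds and heavy-tailed stochastic optimization. arXiv:2606.26009.
11. R. J. Webber and M. Lindsey. Rayleigh-Gauss-Newton optimization with enhanced sampling for variational Monte Carlo. arXiv:2106.10558.
12. L. Doering et al. Towards convergence of PPO: An approximate ascent approach. arXiv:2602.03386.
13. A. Huang et al. A theory of policy optimization in post-training: Coverage collapse and reference resets. arXiv:2611.14467.
14. A. Agarwal, S. Kakade, J. Lee and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR* 22(98), 2021.
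15. Y. Ao et al. Bounded ratio reinforcement learning. arXiv:2604.18578.
16. Q. Yu et al. DAPO: An open-source LLM reinforcement learning system at scale. arXiv:2503.14476.
17. T. Westerhout, M. Katsnelson and A. Bagrov. Many-body quantum sign structures as non-glassy Ising models. *Commun. Phys.* 6, 275, 2023.
18. P. Kairon and B. K. Clark. Geometric view of iterative fixed-node dynamics. arXiv:2609.16308.
19. Y.-R. Xue, R. Wang, B. Wang and C. Wei. Low-variance estimators overcome the phase-gradient bottleneck in complex-valued neural quantum states. arXiv:2606.13912.
20. S. Zhou, Y. Huang, X. Yuan and X. Cai. Enhanced neural quantum state via annealed gradient descent. arXiv:2607.18865.
21. D. Wiley, S. Strogatz and M. Girvan. The size of the sync basin. *Chaos* 16, 015103, 2006.
22. S. Burer and R. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Math. Program.* 95, 329, 2003.
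23. *Sharp curvature guarantees and a cost-rank threshold for positive semidefinite optimization over products of spheres.* arXiv:2612.34824.
24. *The Grothendieck landscape for a class of SDPs.* arXiv:2612.40367.
25. G. Torlai and R. Melko. Latent space purification via neural density operators. *Phys. Rev. Lett.* 120, 240503, 2018.
26. S. Łojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria*, Bologna, 1984.

## A Mathematical Statements

### A.1 Proof of Proposition 3.1

We have $E_{\max}-\hat H\succeq W\psi_\star\psi_\star^\dagger$. By (2), every tangent field therefore satisfies

$$\sum_s\gamma(s)|U(s)|^2\ \ge\ \langle U,(E_{\max}-\hat H)U\rangle\ \ge\ W\Big|\sum_s\overline{\psi_\star(s)}\,U(s)\Big|^2.\tag{6}$$

A nonzero field supported on one configuration gives $\gamma\ge0$.

Let $e_1,\dots,e_k$ be a real orthonormal basis of $V$. For $s\in C$, let $U_i(s)$ be the orthogonal projection of $\psi_\star(s)e_i$ onto the real hyperplane $Y(s)^\perp$. Put $U_i=0$ outside $C$. The vectors $\psi_\star(s)e_i$ are orthogonal and have equal length. Hence, for $s\in C$,

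$$\sum_iU_i(s)\cdot\big(\psi_\star(s)e_i\big)=\sum_i|U_i(s)|^2=(k-1)\mathcal P_\star(s).$$

Put $z_i=\sum_s\overline{\psi_\star(s)}U_i(s)$. Then $\sum_iz_i\cdot e_i=(k-1)\mathcal P_\star(C)$, and Cauchy–Schwarz gives

$$\sum_i|z_i|^2\ge\frac{(k-1)^2}{k}\mathcal P_\star(C)^2.$$

Summing (6) over $U_1,\dots,U_k$ and dividing by $k-1$ proves (3). ∎

### A.2 Proofs of Theorem 4.1 and Corollary 4.4

Put $G=E_{\max}+\xi-\hat H\succeq0$. Let $\gamma_t$ be the local gain of $\Psi_t$, and define

$$g_t=\langle\Psi_t,G\Psi_t\rangle=\mathbb E_{\mathcal P_t}[\gamma_t],\qquad C_t=\{s:r_t(s)<u\},\qquad m_t=\max_{C_t}\gamma_t.$$

The set $C_t$ is nonempty because $r_t$ has mean one. Proposition 3.1 gives $m_t\ge0$ and

$$m_t\ge(1-1/k)\,W\,\mathcal P_\star(C_t).\tag{7}$$

**The sets $C_t$ are large under $\mathcal P_\star$.** Since $r_t=u$ outside $C_t$ and $r_t\ge\ell$ on it,

$$\mathbb E_{\mathcal P_\star}[\log r_t]\ge\log u-\mathcal P_\star(C_t)\log(u/\ell).$$

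The left sides, summed over $t<T$, equal $D-D_{\rm KL}(\mathcal P_\star\|\mathcal P_T)\le D$. Therefore

$$\frac1T\sum_{t<T}\mathcal P_\star(C_t)\ge\theta-\frac{D}{T\log(u/\ell)}.\tag{8}$$

**The energy follows the threshold.** If $r_t(s)>\ell$, then $\gamma_t(s)\ge m_t$. Otherwise, moving a little probability from $s$ to a maximizer in $C_t$ would lower the surrogate. Also $\sqrt r-\sqrt\ell\ge(r-\ell)/(\sqrt u+\sqrt\ell)$ on $[\ell,u]$. Hence

$$\mathbb E_{\mathcal P_t}\big[(\sqrt{r_t}-\sqrt\ell)\gamma_t\big]\ge m_t\,\frac{1-\ell}{\sqrt u+\sqrt\ell}\ge(1-\sqrt\ell)\frac{m_t}{\sqrt u}.$$

Let $\Psi'=\sqrt{r_t}\,\Psi_t$. The next phase step does not raise the energy, and $\langle\Psi'-\Psi_t,G(\Psi'-\Psi_t)\rangle\ge0$. So

$$g_{t+1}\ge\langle\Psi',G\Psi'\rangle\ge2\,\mathbb E_{\mathcal P_t}[\sqrt{r_t}\,\gamma_t]-g_t.$$

The last two displays give

$$g_{t+1}-g_t\ge2(1-\sqrt\ell)\Big(\frac{m_t}{\sqrt u}-g_t\Big).$$

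Sum over $t<T$, and use $g_T-g_0\le W$ and $2(1-\sqrt\ell)\ge1-\ell$. This yields

$$\frac1T\sum_{t<T}g_t\ge\frac1{T\sqrt u}\sum_{t<T}m_t-\frac{W}{T(1-\ell)}.$$

Substituting (7), (8) and $\operatorname{score}(\Psi_t)=(g_t-\xi)/W$ proves (4). ∎

For Corollary 4.4, we have $\theta=1/(1+\eta)$, so $\rho/\sqrt u\ge1-5\eta/2$. Moreover $D\le N\log2$ and $1-\ell\ge\eta^2/2$. Each of the three error terms in (4) is therefore at most $\eta$. ∎

### A.3 Persistence of Local Minima

Let $F$ be a smooth function on a product of spheres. Call a compact submanifold $\mathcal O$ a *nondegenerate minimum* if $F$ is constant on it, its points are critical, and the Hessian is positive definite in the normal directions.

**Lemma A.1 (Persistence).** *Let $\mathcal O$ be a nondegenerate minimum of $F$, and let $\mathcal N$ be any sufficiently small open neighborhood of it. Suppose that $F'$ is close enough to $F$ in $C^1$. Then every path that starts in $\mathcal N$, does not increase $F'$, and converges to a critical point of $F'$ has its limit in $\mathcal N$.*

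*Proof.* Choose a closed tube $\mathcal T$ around $\mathcal O$ such that $F>F(\mathcal O)$ and $\nabla F\ne0$ on $\mathcal T\setminus\mathcal O$. Take $\mathcal N\subset\mathcal T$ with $\sup_{\mathcal N}F<\min_{\partial\mathcal T}F$. This inequality persists for $F'$, so the path stays in $\mathcal T$. The absence of critical points on the compact set $\mathcal T\setminus\mathcal N$ also persists. ∎

Gradient trajectories of a real-analytic function on a compact analytic Riemannian manifold converge to critical points [26]. This applies to (5).

### A.4 Proof of Theorem 4.2

**Step 1: a periodic pattern.** Choose integers $1\le j<L$ with $j/L\ge\theta$ and $(1-1/k)j/L<\rho'$. If $\theta$ is rational, take $j/L=\theta$. Choose $\mu,\nu>0$ with

$$(1-1/k)\,j/L<\mu-2\nu,\qquad\mu<\rho'.\tag{9}$$

Put $\omega=(u/\ell)^{1/(2L)}$ and $\tau=\omega^{\theta L-j}\le1$. Then $\sqrt u=\tau\omega^j$ and $\sqrt\ell=\tau\omega^{j-L}$.

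For $c\in\mathbb Z_L$, let $x_c(t)=\omega^{[c+jt]}$, where $[\cdot]$ is the residue in $\{0,\dots,L-1\}$. Call $c$ *rising* at time $t$ if $[c+jt]<L-j$, and *falling* otherwise. Exactly $j$ indices are falling at each time, and

$$\frac{x_c(t+1)}{x_c(t)}=\frac{x_{c+j}(t)}{x_c(t)}=\begin{cases}\omega^j&c\text{ rising},\\ \omega^{j-L}&c\text{ falling}.\end{cases}\tag{10}$$

The sum $\Sigma=\sum_cx_c(t)$ does not depend on $t$. Put $\sigma=\Sigma\,\omega^{-(L-j-1/2)}$. Then $\Sigma/x_c-\sigma$ is positive for rising $c$ and negative for falling $c$.

**Step 2: a matrix that sustains the pattern.** Take two copies of $\mathbb Z_L$, called *clocks* and *targets*. For $0<b\le\nu$ and $\zeta>0$, define

$$B=\begin{pmatrix}(\mu-b\sigma)I+b\mathbf 1\mathbf 1^{\mathsf T}&K^{\mathsf T}\\ K&(\mu-2\nu)I\end{pmatrix},\qquad (Kz)_c=\frac b4\big(z_{c+j}-\omega^{j-L}z_c\big)+\nu\zeta z_c.$$

We first fix $b$ small and then take $\zeta$ small. All estimates are uniform in $t$, because $x(t)$ is periodic. By (9), we may assume $0\prec B\prec\rho'I$.

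Let $a=(x(t),\zeta x(t))$, $\gamma_i=(Ba)_i/a_i$ and $\Gamma=\operatorname{diag}(\gamma_i)$. By (10),

$$\gamma_i=\begin{cases}\mu+b(\Sigma/x_c-\sigma)+O(\zeta)&\text{clock }c,\\ \mu-\nu&\text{falling target},\\ \mu-\nu+\dfrac{b}{4\zeta}(\omega^j-\omega^{j-L})&\text{rising target}.\end{cases}\tag{11}$$

For small $b$ and $\zeta$, all these numbers are positive. They lie strictly above $\mu$ at rising indices and strictly below $\mu$ at falling ones.

We claim that

$$\Gamma-B\succeq0,\qquad\ker(\Gamma-B)=\mathbb Ra.\tag{12}$$

The clock block of $\Gamma-B$ is $b\operatorname{diag}(\Sigma/x_c)-b\mathbf 1\mathbf 1^{\mathsf T}+O(\zeta)$, where $\Sigma/x_c\ge1$. The target block is at least $\nu I\succeq bI$, and $\|K\|\le b/2+\nu\zeta$. So $\Gamma-B$ is positive definite on the hyperplane where the clock coordinates sum to zero. The vector $a$ lies outside this hyperplane and satisfies $(\Gamma-B)a=0$. This proves (12).

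**Step 3: the Hamiltonian.** The Hamiltonian will be real, so we identify $V$ with $\mathbb R^k$. Let $\mathcal Y$ consist of the $2k^2$ unit vectors $\pm e_m$ and $(\pm e_m\pm e_n)/\sqrt2$ with $m<n$. We use three properties:

- $\mathcal Y=-\mathcal Y$.
- The mean of $yy^{\mathsf T}$ over $\mathcal Y$ is $I/k$.
- If $y\cdot My=0$ for all $y\in\mathcal Y$, then $M$ is antisymmetric.

Let $\Pi_0$ and $\Pi_1$ be the orthogonal projections onto the constant and the linear functions on $\mathcal Y$. Let $w\in\mathbb R^{2L}$ equal $0$ on clocks and $1/\sqrt L$ on targets. The configurations are the pairs $(y,i)$, together with one more configuration $*$. Define

$$-\hat H=\big(\Pi_1\otimes B+\Pi_0\otimes ww^{\mathsf T}\big)\oplus(\mu).$$

The two tensor products have orthogonal ranges. Thus $-\hat H$ has the simple eigenvalue $1$, it has the eigenvalue $0$, and the rest of its spectrum lies in $(0,\rho')$. This gives $E_{\max}=0$, $W=1$ and the stated gap.

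**Step 4: the run.** Set

$$\Psi_t(y,i)=\varepsilon\,\tau^ta_i(t)\,y,$$

and give $*$ the remaining probability. Choose $\varepsilon>0$ so small that $\inf_t\mathcal P_t(*)>\max(\ell,1/u)$.

As a function of $y$, the state is linear. Hence $(-\hat H\Psi_t)(y,i)=\gamma_i\Psi_t(y,i)$. The phases are therefore stationary under (5), and the local energies are $-\gamma_i$ at $(y,i)$ and $-\mu$ at $*$. The score is at most $\max(\mu,\|B\|)<\rho'$.

By (10), the ratio $\mathcal P_{t+1}/\mathcal P_t$ equals $u$ at rising indices and $\ell$ at falling ones. At $*$ it lies strictly between $\ell$ and $u$. On the feasible set, the surrogate differs by a constant from $\mathbb E_{\mathcal P_t}[r(\lambda+\mu)]$. By (11), our ratio minimizes this sum term by term, and it is the only feasible ratio that does. So it is the amplitude step.

**Step 5: the phases are locked.** A tangent vector at $*$ contributes zero to (2). On the other configurations write $U_i=U(\cdot,i)$. The tangent spaces at $y$ and $-y$ coincide, so the odd and even parts of $U$ in $y$ are both tangent. The form $Q$ commutes with $y\mapsto-y$, so we can treat the two parts separately.

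For odd $U$ we have $\Pi_0U_i=0$, and

$$Q(U)=\sum_{i,i'}(\Gamma-B)_{ii'}\langle\Pi_1U_i,\Pi_1U_{i'}\rangle+\sum_i\gamma_i\|(I-\Pi_1)U_i\|^2\ge0.$$

By (12), equality requires $U(y,i)=a_iMy$ for a single matrix $M$. Tangency then makes $M$ antisymmetric. Such a field is a common rotation of the phases.

For even $U$ we have $\Pi_1U_i=0$. Let $\bar U_i$ be the mean of $U_i$ over $\mathcal Y$. Tangency and the second property of $\mathcal Y$ give

$$\|\Pi_0U_i\|^2=\sum_yU_i(y)\cdot\big(\bar U_i-(y\cdot\bar U_i)y\big)\le\sqrt{1-1/k}\;\|U_i\|\,\|\Pi_0U_i\|.$$

So $\|\Pi_0U_i\|^2\le(1-1/k)\|U_i\|^2$. By Cauchy–Schwarz,

$$Q(U)=\sum_i\gamma_i\|U_i\|^2-\Big\|\sum_iw_i\Pi_0U_i\Big\|^2\ge\Big[1-\Big(1-\frac1k\Big)\sum_i\frac{w_i^2}{\gamma_i}\Big]\sum_i\gamma_i\|U_i\|^2.$$

Equation (11) gives

$$\sum_i\frac{w_i^2}{\gamma_i}=\frac{j}{L(\mu-\nu)}+O(\zeta).$$

By (9), the bracket is positive for small $\zeta$.

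Every $\Psi_t$ is thus $0$-locked, which gives the run in statement 2. We have also shown that

$$\mathcal O=\{Y:\ Y(y,i)=Ry\text{ for some }R\in SO(k),\ Y(*)\text{ arbitrary}\}$$

is a nondegenerate minimum of the phase energy in every round.

**Step 6: stability.** Drop the constant contribution of $*$ and divide the phase energy by $\tau^{2t}$. The result is one of at most $L$ functions $F_t$. Choose one small neighborhood $\mathcal N$ of $\mathcal O$ to which Lemma A.1 applies for all of them.

Start with phases in $\mathcal N$ and with probabilities that differ from those of Step 4 by factors close to one. Suppose that the first $t$ amplitude steps assign $u$ and $\ell$ as in Step 4, and that the phases are still in $\mathcal N$. Away from $*$, the probabilities then differ from those of Step 4 by exactly the initial factors. The rescaled phase energy is therefore $C^1$-close to $F_t$, uniformly in $t$. By Lemma A.1, the next phase step ends in $\mathcal N$.

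If $\mathcal N$ and the perturbation are small enough, continuity gives three conclusions. The state is $\xi$-locked, its score is below $\rho'$, and every other local energy stays strictly on the same side of $\lambda(*)$. The bound on $\mathcal P_t(*)$ also persists. So the next amplitude step again assigns $u$ and $\ell$ as in Step 4. Induction proves statement 1.

If $\theta$ is rational, then $\tau=1$ and all probabilities stay bounded away from zero. A small change of $\hat H$ then changes the phase energies in $C^1$, the local energies, the form $Q$ and the score by amounts that are small uniformly in $t$. The same induction proves statement 3. ∎

### A.5 Proof of Theorem 5.1

Let $n(s)$ be the number of down spins and $d(s)\le2n(s)$ the number of antiparallel bonds. The Hamiltonian conserves $n$. Let $E_\uparrow=N/4-hN/2$ be the energy of the all-up configuration. Consider the product state

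$$\psi=\bigotimes_{m=1}^N\big(\sqrt{1-p}\,|{\uparrow}\rangle+\sqrt p\,e^{iqm}|{\downarrow}\rangle\big),$$

with $p>0$ so small that $(1-p)^N>(1-\ell)/(u-\ell)$.

**Local energies.** Exchanging the spins of an antiparallel bond has matrix element $1/2$ and multiplies $\psi$ by $e^{\pm iq}$. This includes the bond that closes the ring, because $qN\in2\pi\mathbb Z$. Each sign occurs on $d/2$ bonds. Hence

$$E^{\rm loc}(s)=E_\uparrow+hn-\frac d2(1-\cos q)\ \ge\ E_\uparrow+n\,(h-1+\cos q).\tag{13}$$

This is real, so the phases are stationary. It exceeds $E_\uparrow$ strictly whenever $n\ge1$.

**Amplitude steps.** Suppose that the all-up configuration has strictly the lowest value of $\lambda$, and probability above $(1-\ell)/(u-\ell)$. Assigning $r=\ell$ everywhere else is then feasible, and it is the unique minimizer. This step raises the all-up probability. It leaves the conditional distribution within each sector unchanged.

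**Phase steps.** Let $F(\phi)$ be the sum of the normalized sector energies, with uniform amplitudes in each sector. Up to a constant, $F$ is a positive combination of the terms $\cos(\phi(s)-\phi(s'))$, over pairs related by one exchange. At $\psi$, its Hessian is $-\cos q>0$ times a weighted graph Laplacian. Each sector is connected. So the phases of $\psi$, shifted by one arbitrary constant per sector, form a nondegenerate minimum $\mathcal O$. Normalize $F(\mathcal O)=0$.

Now perturb the initial state, and define $F'$ in the same way from its conditional distributions. Take the tube $\mathcal T$ from the proof of Lemma A.1, small enough that the strict ordering in (13) holds on it for all small perturbations. Choose $\kappa>0$ so small that $\mathcal N=\{F<2\kappa\}\cap\mathcal T$ satisfies that lemma and has its closure in the interior of $\mathcal T$.

The flow (5) lowers each sector energy separately, so it is a descent path for $F'$. By Lemma A.1, its limit lies in $\mathcal N$.

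For the step (1), note that $\partial E/\partial\phi(s)=2\mathcal P(s)A^{\rm I}(s)$. Hence $\operatorname{sgn}A^{\rm I}=\operatorname{sgn}\nabla F'$. On the compact set $\{\kappa\le F\le2\kappa\}\cap\mathcal T$,

$$\nabla F\cdot\operatorname{sgn}\nabla F'\ge\|\nabla F\|_1-2\|\nabla F-\nabla F'\|_1.$$

For small perturbations, the right side is bounded below by a positive constant. A sufficiently small step therefore lowers $F$ on this set. Where $F<\kappa$, a sufficiently small step raises $F$ by less than $\kappa$. In both cases it stays in $\mathcal T$. So $\mathcal N$ is invariant for $\delta\le\delta_0$.

**Conclusion.** By induction, the phases remain in $\mathcal N$, and each amplitude step multiplies the probability outside the all-up configuration by $\ell$. This proves convergence.

It remains to bound $E_0$. Tilt the spins alternately left and right from the $z$ axis by an angle $\vartheta$ with $\cos\vartheta=h/2$. This product state gives

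$$E_0\le N\Big(\frac{\cos2\vartheta}{4}-\frac{h\cos\vartheta}{2}\Big)=E_\uparrow-\frac{(2-h)^2}{8}N.\qquad∎$$

## B Limitations

Algorithm 1 stores the wavefunction as a table and uses exact expectations. Its locking condition covers configurations that a finite batch would rarely contain, and reaching it may take exponential work. Corollary 4.4 is therefore not a polynomial-time algorithm for ground states.

Theorem 4.1 does not cover the implementation in [4], which takes a few Adam steps on cached advantages with shared parameters. For clips that are not narrow, the factor $\sqrt u$ between our two bounds remains. The open sets in Theorems 4.2 and 5.1, and the constant $\delta_0$, come from continuity arguments. We do not estimate how often a random initialization falls into these sets.
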